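# A Rank Threshold for Rician Noise Removal via Weighted Nuclear Norm Penalization with Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rician noise in magnetic resonance images can be treated by a maximum a posteriori (MAP) model with a weighted nuclear norm penalty on $m\times n$ patch matrices. We ask whether the global minimizers of this model remove noise from every nonnegative low rank matrix when the weights are fixed in advance. The answer changes between rank two and rank three. For suitable weights, their absolute values have mean squared error $O(\sigma^2(\log m/m)^{1/3})$ on all nonnegative matrices of rank at most two. For every positive nondecreasing weight vector and $n\ge m+3\ge 6$, however, there is a positive matrix of rank three and large amplitude on which they are worse than the noisy data. The cause is that the penalty chooses the signs of the entries, and its choice can turn rank three into full rank. For equal weights, we give an explicit example of rank at most seven that needs only polynomial amplitude. For suitable weights, a nonnegativity constraint restores consistency at every fixed rank.

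**Key Words:** Rician noise removal, weighted nuclear norm, matrix signing, global minimizer.

## 1 Introduction

A magnitude image in Magnetic Resonance Imaging (MRI) records the modulus of a noisy complex signal. Patch based methods stack similar patches into a nonnegative matrix $X\in\mathbb R^{m\times n}$, $m\le n$, which is expected to have low rank. The observation is

$$Y_{ij}=|X_{ij}+\sigma\zeta_{ij}|,\qquad \zeta=\xi+\mathrm i\xi',\tag{1}$$

where $\xi$ and $\xi'$ have independent $N(0,1)$ entries.

Several variational models have been designed for this noise. Getreuer et al. [8] combined the Rician likelihood with total variation, and Chen and Zeng [2] gave a convex variant with a box constraint. For Gaussian noise, Gu et al. [11] used the weighted nuclear norm $\Psi(Z)=\sum_{i=1}^m\omega_i\delta_i(Z)$, where $\delta_1\ge\dots\ge\delta_m$ are the singular values. Lu et al. [14] joined these ideas in the model

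$$\hat X\in\operatorname*{argmin}_{Z\in\mathbb R^{m\times n}}\ f(Z)+\Psi(Z),\qquad f(Z)=\frac{\|Z\|_F^2}{2\sigma^2}-\sum_{i,j}\log B_0\Big(\frac{Z_{ij}Y_{ij}}{\sigma^2}\Big).\tag{2}$$

Here $0<\omega_1\le\dots\le\omega_m$ are given and $B_0(u)=\frac1\pi\int_0^\pi e^{u\cos\vartheta}d\vartheta$. They studied the convergence of an iterative algorithm to stationary points and reported good experimental results.

It is natural to ask whether an exact solution of (2) would denoise. For Gaussian noise, a tuned nuclear norm penalty gives mean squared error $O(\sigma^2r/m)$ on all matrices of rank $r$, whatever their amplitude [4, 12]. Model (2) has an additional feature: $f$ is even in each entry separately, so the penalty alone decides the signs. For example, the matrices

$$\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad\begin{bmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{bmatrix}$$

have singular values $(2,1,1)$ and $(\sqrt3,\sqrt3,0)$, and (2) always prefers the second. Here the new signs lower the rank, and taking absolute values undoes them. The question is whether they can instead raise the rank without bound.

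Earlier work on signs mostly concerns the smallest attainable rank. Fawzi et al. [6] surveyed the square root rank, for which the example above and the squared distance matrices used below are standard test cases. Goucha and Gouveia [10] studied the phaseless rank. Recently, Gillis et al. [9] proved that finding signs that give rank at most $r$ is strongly NP-hard in general and polynomially solvable for fixed $r$. Ge and Xu [7] bounded the error of nuclear norm models for amplitude data. They use Gaussian measurement ensembles, which lack the entrywise sign symmetry of (1). We know of no earlier result on how large the rank can be when the signs minimize the nuclear norm.

In this paper, we measure the error by

$$\mathcal R(X)=\frac1{mn}\,\mathbb E\big\||\hat X|-X\big\|_F^2,$$

where $|\cdot|$ acts entrywise. A lower bound for $\mathcal R$ therefore holds however the signs of $\hat X$ are corrected. For suitable weights, we prove that $\mathcal R\to0$ as $m\to\infty$, uniformly over nonnegative matrices of rank at most two. For all fixed positive nondecreasing weights and $n\ge m+3\ge6$, we construct a positive matrix $X$ of rank three such that

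$$\liminf_{\kappa\to\infty}\mathcal R(\kappa X)\ge\sigma^2+\frac{\sigma^4\|\omega\|_2^2}{mn}.$$

On the same signals, the error of $Y$ itself tends to $\sigma^2$. This covers the size $36\times70$ used in [14]. The result concerns global minimizers with fixed weights. It makes no claim about the complete procedure of [14], which estimates weights from $Y$ and runs a local method.

The rest of the paper is organized as follows. In section 2, we study the signs selected by the weighted nuclear norm. In section 3, we derive lower and upper bounds for the denoising error. Section 4 concludes.

## 2 Signs selected by the weighted nuclear norm

In this section, we show that no change of signs lowers the penalty of a nonnegative matrix of rank two. We then give two constructions in which the best signs produce full rank.

### 2.1 Signings and switchings

Throughout, the weights are nonnegative and nondecreasing, and positivity is assumed where stated. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, $\circ$ for the entrywise product, and
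$$\tau_r(Z)=\sum_{i>r}\delta_i(Z).$$
For a matrix with $q<m$ rows, $\Psi$ uses $\omega_1,\dots,\omega_q$. Mirsky's inequality

$$\sum_i\big(\delta_i(M)-\delta_i(M')\big)^2\le\|M-M'\|_F^2\tag{3}$$

shows that $\Psi$ is $\|\omega\|$-Lipschitz in the Frobenius norm.

A *signing* of $Z$ is a real matrix $Z'$ with $|Z'|=|Z|$. A *switching* is a signing obtained by multiplying whole rows and columns by $-1$. Signings preserve $f$, and switchings also preserve $\Psi$. A matrix $Z$ without zero entries is *optimal with margin* $g>0$ if $\Psi(Z')\ge\Psi(Z)+g$ for every signing $Z'$ that is not a switching of $Z$. We call $Z$ *optimal* if this holds for some $g>0$.

### 2.2 Matrices of rank at most two

The following is a stable form of the usual majorization argument based on $\delta_1(Z)\le\delta_1(|Z|)$.

**Theorem 2.1.** *Let $m\ge3$, and let $X\ge0$ have rank at most two. Then every $Z\in\mathbb R^{m\times n}$ satisfies*
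$$\Psi(Z)\ge\Psi(X)-2\omega_2\big\||Z|-X\big\|_F+\tfrac12\omega_3\tau_2(Z).$$
*In particular, $X$ minimizes $\Psi$ among its signings.*

*Proof.* Define
$$a(M)=\max\Big\{\delta_1(M),\frac{\|M\|_F}{\sqrt2}\Big\},\qquad b(M)=\min\Big\{\Big(\sum_{i\ge2}\delta_i(M)^2\Big)^{1/2},\frac{\|M\|_F}{\sqrt2}\Big\},$$
and let $\Phi=\omega_1a+\omega_2b$. By (3), $\Phi$ is $2\omega_2$-Lipschitz. Since $a^2+b^2=\|M\|_F^2$, $a\ge\delta_1$ and $b\ge\delta_2$, we have
$$2\delta_2\big[(a-\delta_1)+(b-\delta_2)\big]\le a^2-\delta_1^2+b^2-\delta_2^2=\sum_{i\ge3}\delta_i^2\le\delta_2\tau_2.$$
Thus $(a-\delta_1)+(b-\delta_2)\le\tau_2/2$, which is also true when $\delta_2=0$. It follows that $\Psi(Z)\ge\Phi(Z)+\frac12\omega_3\tau_2(Z)$ and $\Phi(X)=\Psi(X)$.

The matrices $Z$ and $|Z|$ have the same Frobenius norm $F$, and $a(Z)\le a(|Z|)$. The function $s\mapsto\omega_1s+\omega_2\sqrt{F^2-s^2}$ is nonincreasing on $[F/\sqrt2,F]$. Hence
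$$\Phi(Z)\ge\Phi(|Z|)\ge\Phi(X)-2\omega_2\big\||Z|-X\big\|_F.\qquad\square$$

### 2.3 Matrices of rank three

We build optimal matrices by appending rows of small amplitude. To first order, such rows choose their signs so as to lie close to the existing row space.

**Lemma 2.2.** *Let $\omega_1>0$, and let $Z\in\mathbb R^{q\times n}$ have rank $q$ and be optimal with margin $g$. Let $P$ project onto the orthogonal complement of its row space. Let $W\in\mathbb R^{k\times n}$, $q+k\le m$, have no zero entries, and put*
$$w=\|W\|_F,\qquad\psi(W')=\sum_{i=1}^k\omega_{q+i}\delta_i(W'P).$$
*Suppose that, for some $g'>0$, we have $\psi(W')\ge\psi(W)+g'$ for every signing $W'$ not obtained from $W$ by negating whole rows. If*
$$0<\varepsilon\le\min\Big\{\frac{\delta_q(Z)}{w},\ \frac{g}{4m\omega_mw},\ \frac{g'\delta_q(Z)}{4m\omega_mw^2}\Big\},$$
*then $M=\begin{bmatrix}Z\\ \varepsilon W\end{bmatrix}$ is optimal with margin $\frac12\min\{g,\varepsilon g'\}$, and $\delta_{q+k}(M)\ge\frac12\varepsilon\delta_k(WP)$.*

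*Proof.* Let $M'$ be a signing of $M$. Adding rows does not decrease singular values. So if the upper block of $M'$ is not a switching of $Z$, then $\Psi(M')\ge\Psi(Z)+g$. On the other hand, $\Psi(M)\le\Psi(Z)+\|\omega\|\varepsilon w\le\Psi(Z)+g/4$.

Otherwise, after a switching, $M'$ has blocks $Z$ and $\varepsilon W'$. Put $\beta=\varepsilon^2w^2/\delta_q(Z)$. Weyl's inequality for $M'^TM'=Z^TZ+\varepsilon^2W'^TW'$ gives $0\le\delta_i(M')-\delta_i(Z)\le\beta$ for $i\le q$.

For the remaining singular values, write $W'=LZ+W'P$ with $\|L\|\le w/\delta_q(Z)$. Then
$$M'=\begin{bmatrix}I&0\\ \varepsilon L&I\end{bmatrix}\begin{bmatrix}Z\\ \varepsilon W'P\end{bmatrix}.$$
The ordered singular values of the second factor are those of $Z$ followed by those of $\varepsilon W'P$. The first factor and its inverse have norm at most $1+\varepsilon w/\delta_q(Z)\le2$. This proves the bound on $\delta_{q+k}(M)$, and it gives $|\delta_{q+i}(M')-\varepsilon\delta_i(W'P)|\le\beta$. Therefore
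$$|\Psi(M')-\Psi(Z)-\varepsilon\psi(W')|\le m\omega_m\beta\le\varepsilon g'/4.$$
Applying this to $W'$ and to $W$ shows that either $M'$ is a switching of $M$ or $\Psi(M')\ge\Psi(M)+\varepsilon g'/2$. □

We now need positive vectors in a three-dimensional space whose best signings keep leaving the span of the previous ones. Given nodes $t_1,\dots,t_n$, we identify a polynomial $h(t)$ with the vector $(h(t_j))_j$. The coordinate vectors are denoted by $e_j$.

**Proposition 2.3.** *Let $N\ge1$ and $n\ge N+5$. There are distinct nonzero nodes $t_1,\dots,t_n$ and numbers $d_1,\dots,d_N>0$ with the following property. Put*
$$x_k=(t-t_k)^2+d_k,\qquad z_k=x_k-2d_ke_k,\qquad R_k=\operatorname{span}\{1,t^2,z_1,\dots,z_k\}.$$
*Then, for $1\le k\le N$, we have $z_k\notin R_{k-1}$, and $\pm z_k$ are the only signings of $x_k$ at minimal distance from $R_{k-1}$.*

*Proof.* Take $t_{N+j}=j$ for $1\le j\le n-N$, and call these nodes the anchors. Let $h_k=(t-t_k)^2$, let $P_k$ project onto $R_k^\perp$, and put
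$$V_k=\operatorname{span}\{1,t,t^2,e_1,\dots,e_k\}.$$
A quadratic that vanishes at the anchors is zero, so $\dim V_k=k+3$. Moreover,

$$z_j\equiv-2(t_j\,t+d_je_j)\pmod{R_0}.\tag{4}$$

Hence $V_k=R_k\oplus\operatorname{span}\{t\}$ and $z_k\notin R_{k-1}$. We will use the following observation.

(A) If a signing of a quadratic $h$ lies in $V_k$, then up to a global sign it agrees with $h$ in all coordinates $j>k$.

Indeed, in these coordinates the signing agrees with some quadratic. There are at least five anchors, so this quadratic agrees with $h$ at three of them or with $-h$ at three of them.

*Step 1: the nodes.* Put $v(t)=(1,t,t^2)^T$ and $M_k=\sum_{j>k}v(t_j)v(t_j)^T$, which is positive definite for $k\le N$. Consider the conditions

$$v(t_{k+1})^TM_k^{-1}v(t_k)>0\quad(1\le k<N),\qquad \sum_jt_j\sum_jt_j^4-\sum_jt_j^2\sum_jt_j^3>0.\tag{5}$$

The last expression equals $\sum_{i<j}t_it_j(t_i+t_j)(t_i-t_j)^2$. Thus (5) holds when $t_1=\dots=t_N=0$, and hence whenever these nodes lie in a sufficiently small interval around $0$. Fix distinct $t_2,\dots,t_N\in(-1,1)$ in that interval with $(-1)^{k-1}t_k>0$.

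We will choose $t_1>0$ and then $d_1,d_2,\dots$ so that, for $0\le k<N$,

$$(P_kh_{k+1})_{k+1}>0,\qquad\|P_kh'\|>\|P_kh_{k+1}\|\ \text{ for every signing }h'\ne\pm h_{k+1}\text{ of }h_{k+1}.\tag{6}$$

*Step 2: condition (6) for $k=0$.* Write $P_0t=t-\alpha-\beta t^2$. By the normal equations and (5), $\alpha$ has a positive limit as $t_1\to0$, and $\beta$ stays bounded. Since $P_0h_1=-2t_1P_0t$, we get $(P_0h_1)_1>0$ for small $t_1>0$, and $P_0h_1\to0$.

Every signing other than $\pm h_1$ tends to a signing of $t^2$ other than $\pm t^2$. By (A), this limit lies outside the limiting space $R_0$. So (6) holds for a small $t_1>0$ different from the other nodes, which we now fix.

*Step 3: the nearest signing.* Suppose $d_1,\dots,d_{k-1}$ are fixed and (6) holds for $k-1$. As $d_k\to0$, the signings of $x_k$ other than $\pm x_k$ and $\pm z_k$ tend to signings of $h_k$ other than $\pm h_k$. By (6), they are eventually farther from $R_{k-1}$ than $x_k$ is. Since $1\in R_{k-1}$, we also have
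$$\|P_{k-1}z_k\|^2=\|P_{k-1}x_k\|^2-4d_k(P_{k-1}h_k)_k+4d_k^2\|P_{k-1}e_k\|^2<\|P_{k-1}x_k\|^2$$
for small $d_k$. So the assertion about $z_k$ holds for all sufficiently small $d_k>0$.

*Step 4: condition (6) for $1\le k<N$.* We decrease $d_k$ further. First, we require

$$\frac{|t_k|(t_k-t_l)^2}{d_k}>2|t_l|+\sum_{j<k}\frac{|t_j|(t_j-t_l)^2}{d_j}\qquad(k<l\le N).\tag{7}$$

By (4), $e_k\notin R_k$. So there is a unique $\nu\in V_k$ orthogonal to $R_k$ with $\nu_k=1$, and $P_kh=\langle\nu,h\rangle\nu/\|\nu\|^2$ for $h\in V_k$. Again by (4),

$$\langle\nu,t\rangle=-\frac{d_k}{t_k},\qquad\nu_j=\frac{t_jd_k}{t_kd_j}\quad(j\le k),\qquad\langle\nu,h_{k+1}\rangle=\frac{2d_kt_{k+1}}{t_k}<0.\tag{8}$$

As $d_k\to0$, the vector $\nu$ therefore tends to the vector $\nu^0\in V_k$ that is orthogonal to $V_{k-1}$ and has $\nu_k^0=1$. For $j>k$, write $\nu_j^0=v(t_j)^Tp$ with $p\in\mathbb R^3$. Orthogonality to quadratics gives $M_kp=-v(t_k)$, so $\nu^0_{k+1}<0$ by (5). Together with (8), this proves the first part of (6) for small $d_k$.

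For the second part, note that $P_kh_{k+1}\to0$ as $d_k\to0$. A signing $h'\notin V_k$ satisfies $\|P_kh'\|\ge\operatorname{dist}(h',V_k)>0$, and this distance does not depend on $d_k$. If $h'\in V_k$ and $h'\ne\pm h_{k+1}$, then by (A) we may assume that $h'$ is obtained by changing signs on a nonempty set $J\subset\{1,\dots,k\}$. By (8),
$$\langle\nu,h'\rangle=\frac{2d_k}{t_k}\Big(t_{k+1}-\sum_{j\in J}\frac{t_j(t_j-t_{k+1})^2}{d_j}\Big).$$
Condition (7), imposed at the stage $\max J$, shows that the sum has absolute value greater than $2|t_{k+1}|$. Hence $|\langle\nu,h'\rangle|>|\langle\nu,h_{k+1}\rangle|$. This proves (6) and completes the induction. □

**Theorem 2.4.** *Let $m\ge3$, $n\ge m+3$ and $\omega_1>0$. There is an entrywise positive $X\in\mathbb R^{m\times n}$ of rank three that has an optimal signing with $m$ distinct positive singular values. In particular, every signing of $X$ that minimizes $\Psi$ has rank $m$.*

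*Proof.* Apply Proposition 2.3 with $N=m-2$. The single row $1$ is optimal, since all its signings are switchings. The signings of $1+t^2$ nearest to $\operatorname{span}\{1\}$ are exactly $\pm(1+t^2)$, because they maximize the absolute value of the sum of the entries.

By Lemma 2.2, we can therefore append small positive multiples of $1+t^2,z_1,\dots,z_N$, one at a time, and keep the matrix optimal and of full row rank. As a multiplier tends to zero, the new singular value tends to zero and the others tend to their previous values. So the singular values can be kept distinct. The absolute values of the rows are positive multiples of $1,1+t^2,x_1,\dots,x_N$, and these span the quadratics. □

### 2.4 An explicit example with polynomial bounds

The preceding proof uses a new scale for each row and gives no polynomial bound on the margin. For equal weights, we can instead append all but two rows at once. Their signs are certified by an orthogonal matrix, a discrete Hilbert transform.

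**Lemma 2.5.** *Let $N\ge2$. For $1\le i,j\le N$, put $s_i=(i-\frac14)\frac\pi N$, $t_j=(j-\frac34)\frac\pi N$, and*
$$H_{ij}=2\sin(s_i-t_j),\qquad K_{ij}=\sin(s_i-t_j)\,|\sin(s_i-t_j)|.$$
*Then $\delta_N(H-K)\ge N^{-2}$, and every signing $K'\ne K$ of $K$ satisfies*
$$\|H-K'\|_*\ge\|H-K\|_*+N^{-2}.$$

*Proof.* Put $\theta=\pi/(2N)$, $u_l=(2l-1)\theta$ and $\phi(u)=2\sin u-\sin u\,|\sin u|$. For every odd multiple $x$ of $\theta$, a geometric sum gives

$$\sum_{l=1}^Ne^{\mathrm i(2l-1)x}=\frac{\mathrm i}{\sin x}.\tag{9}$$

For $k=1,3,\dots,2N-1$, the vectors $a_k=N^{-1/2}(e^{\mathrm iks_i})_i$ form an orthonormal basis, and so do $b_k=N^{-1/2}(e^{\mathrm ikt_j})_j$. Since $\phi(u+\pi)=-\phi(u)$ and $\phi(\pi-u)=\phi(u)$, we have
$$(H-K)b_k=-\mathrm ic_ka_k,\qquad c_k=\sum_{l=1}^N\phi(u_l)\sin ku_l.$$

Here $c_1=c_{2N-1}\ge\sum_l\sin^2u_l=N/2$. For $3\le k\le2N-3$, we have $\sum_l\sin u_l\sin ku_l=0$. Expanding $\sin^2u\sin ku$ and using (9), we obtain
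$$c_k=\tfrac14\big[\csc((k+2)\theta)-2\csc(k\theta)+\csc((k-2)\theta)\big]\ge\theta^2,$$
because $\csc''\ge1$ on $(0,\pi)$. Thus the $c_k$ are the singular values of $H-K$, and the first claim follows.

The unitary matrix $Q=-\mathrm i\sum_ka_kb_k^*$ has entries $Q_{ij}=1/(N\sin(s_i-t_j))$ by (9), and $\langle Q,H-K\rangle=\|H-K\|_*$. Therefore
$$\|H-K'\|_*\ge\langle Q,H-K'\rangle=\|H-K\|_*+\frac2N\sum_{K'_{ij}\ne K_{ij}}|\sin(s_i-t_j)|.$$
Each summand is at least $\sin\theta\ge1/N$. □

**Theorem 2.6.** *Let $m\ge4$, $n\ge m+1$ and $\Psi=\|\cdot\|_*$. There is a matrix $X\in[n^{-C},1]^{m\times n}$ of rank at most seven with a signing $Z$ that is optimal with margin $n^{-C}$ and satisfies $\delta_m(Z)\ge n^{-C}$.*

*Proof.* Use Lemma 2.5 with $N=m-2$, and put $\alpha=\pi/(8N)$ and $T=n^4$. Define $A_1\in\mathbb R^{2\times(n-N)}$ and $A_2\in\mathbb R^{2\times N}$ by their columns, and $L\in\mathbb R^{N\times2}$ by its rows:
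$$(A_1)_{\cdot j}=\begin{bmatrix}8Nj\\1\end{bmatrix},\quad(A_2)_{\cdot j}=\begin{bmatrix}\sin(t_j+\alpha)\\ \sin(t_j-\alpha)\end{bmatrix},\quad L_{i\cdot}=\frac{2\big(\sin(s_i-\alpha),\,-\sin(s_i+\alpha)\big)}{\sin2\alpha}.$$
The addition formulas give $LA_2=H$. The numbers $\sin(s_i\pm\alpha)$ and $\sin(t_j\pm\alpha)$ lie in $[1/(4N),1]$. Hence each row of $LA_1$ is an arithmetic progression with entries at least $2$. The first two columns of $A_1$ show that $\delta_2(A_1)\ge1/3$. Set
$$Z_0=[\,TA_1\ \ A_2\,],\qquad W=[\,TLA_1\ \ K\,],\qquad Z=\begin{bmatrix}Z_0\\ \varepsilon W\end{bmatrix}.$$
We have $|W|=LZ_0+[\,0\ \ |K|-H\,]$. Since $|K|_{ij}=\sin^2(s_i-t_j)$, the matrices $|K|$ and $H$ have rank at most three and two. So $|Z|$ has rank at most seven.

We first check that $Z_0$ is optimal. Let $b_1,b_2$ be its rows. After a switching, a signing $Z_0'$ has rows $b_1,b_2'$, and
$$\|Z_0'\|_*^2=\|Z_0\|_F^2+2\big(\|b_1\|^2\|b_2\|^2-\langle b_1,b_2'\rangle^2\big)^{1/2}.$$
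If $b_2'\ne\pm b_2$, then $|\langle b_1,b_2'\rangle|\le\langle b_1,b_2\rangle-2(4N)^{-2}$. All entries are at most $n^C$, so $Z_0$ is optimal with margin $n^{-C}$. Also, $\delta_2(Z_0)\ge T/3$.

Next, let $P=I-Z_0^T(Z_0Z_0^T)^{-1}Z_0$. The lower right $N\times N$ block of $I-P$ has norm at most $9\|A_2\|^2/T^2\le18N/T^2$. Hence every $M\in\mathbb R^{N\times N}$ satisfies

$$(1-18N/T^2)\,\delta_i(M)\le\delta_i\big([\,0\ \ M\,]P\big)\le\delta_i(M).\tag{10}$$

Consider a signing of the form $W'=[\,TLA_1\ \ K'\,]$. Then $W'P=[\,0\ \ K'-H\,]P$ and $\|K'-H\|_*\le3N^2$. Since $T^2\ge108N^5$, Lemma 2.5 and (10) give $\delta_N(WP)\ge\frac12N^{-2}$ and, if $K'\ne K$,
$$\|W'P\|_*\ge\|WP\|_*+\tfrac12N^{-2}.$$

If a signing $W'$ cannot be put in this form by negating rows, some row of its first block has three consecutive entries that are not all of the same sign. Their second difference has absolute value at least $4T$. The corresponding vector $(0,\dots,1,-2,1,\dots,0)$ is orthogonal to the rows of $Z_0$. Thus
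$$\|W'P\|_*\ge4T/\sqrt6\ge3N^2+1\ge\|WP\|_*+1.$$

Lemma 2.2 now applies with $g'=\frac12N^{-2}$ and with $\varepsilon$ a fixed negative power of $n$. Divide $Z$ by its largest absolute entry and put $X=|Z|$. □

## 3 Denoising error of the MAP model

Since $B_0(u)\le e^{|u|}$, the objective in (2) is coercive and has global minimizers. Our statements hold for every measurable choice of $\hat X$. In the proofs we take $\sigma=1$, which amounts to replacing $(X,Y,Z,\omega)$ by $(X/\sigma,Y/\sigma,Z/\sigma,\sigma\omega)$.

Let $\rho=B_0'/B_0$. Then $\rho(u)$ and $\rho'(u)$ are the mean and variance of $\cos\vartheta$ under the density proportional to $e^{u\cos\vartheta}$ on $[0,\pi]$. So $\rho$ is odd and $0\le\rho'\le1-\rho^2$. The classical expansion $\rho(u)=1-\frac1{2u}+O(u^{-2})$ [5, §10.40] gives

$$0\le u(1-\rho(u))\le C,\qquad0\le u\rho'(u)\le C\qquad(u\ge0).\tag{11}$$

### 3.1 Lower bounds

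We let the amplitude grow, as Donoho and Gavish [4] did to find the worst case for Gaussian noise. A minimizer of full rank then keeps all the noise and adds the bias of the penalty.

**Lemma 3.1.** *Let $\sigma=1$, let $X$ be entrywise positive, and let its signing $Z=S\circ X$ be optimal with margin $g$. Let $0<\theta<1/2$, and let $\eta>0$ satisfy $2\eta\le\min X_{ij}$ and $2\eta\|\omega\|<g$. Suppose that $\Psi$ is differentiable at every $M$ with $\|M-Z\|_F\le\eta$, and that there*
$$\|\nabla\Psi(M)\|_F=\|\omega\|,\qquad\|\nabla\Psi(M)-\nabla\Psi(Z)\|_F\le\theta\|\omega\|.$$
*Put $v=(mn+\|\omega\|^2)^{1/2}$. Then $\mathcal R(\kappa X)\ge(1-2\theta)^2v^2/(mn)$ for all $\kappa\ge Cv/(\theta\eta)$.*

*Proof.* Let $\Delta=\||\hat X|-\kappa X\|_F$, and suppose first that $\Delta\le\kappa\eta$. Then $|\hat X_{ij}|\ge\kappa\eta$. Write $\hat X=S'\circ|\hat X|$. A global minimizer minimizes $\Psi$ among its own signings, so
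$$\Psi(S'\circ X)\le\frac{\Psi(\hat X)}{\kappa}+\eta\|\omega\|\le\frac{\Psi(S\circ|\hat X|)}{\kappa}+\eta\|\omega\|\le\Psi(Z)+2\eta\|\omega\|<\Psi(Z)+g.$$
Thus $S'$ is a switching of $S$, and after switching $\hat X$ we may assume $S'=S$. Now $\|\hat X/\kappa-Z\|_F\le\eta$. By the homogeneity of $\Psi$, stationarity reads
$$|\hat X|=Y\circ\rho(|\hat X|\circ Y)-S\circ\nabla\Psi(\hat X/\kappa).$$
By (11), the entries of the first term on the right differ from those of $Y$ by at most $C/(\kappa\eta)$. Concavity of the square root gives

$$0\le Y_{ij}-\kappa X_{ij}-\xi_{ij}\le\frac{|\zeta_{ij}|^2}{2\kappa X_{ij}}.\tag{12}$$

Put $V=\|\xi-S\circ\nabla\Psi(Z)\|_F$ and $U=(\sum_{i,j}(1+|\zeta_{ij}|^2)^2)^{1/2}$. We have shown that $V\le\Delta+\theta\|\omega\|+CU/(\kappa\eta)$.

If instead $\Delta>\kappa\eta$, then $V\le\kappa\eta+V^2/(\kappa\eta)\le\Delta+V^2/(\kappa\eta)$. So in both cases
$$V\le\Delta+\theta\|\omega\|+\frac{CU+V^2}{\kappa\eta}.$$
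Since $\mathbb EV^2=v^2$, $\mathbb EV^4\le Cv^4$ and $\mathbb EU^2\le Cv^2$, taking $L^2$ norms gives
$$v\le(\mathbb E\Delta^2)^{1/2}+\theta v+Cv^2/(\kappa\eta).$$
The last term is at most $\theta v$ for the stated $\kappa$. □

**Theorem 3.2.** *The following statements hold for model* (2).

*(i) Let $m\ge3$, $n\ge m+3$ and $0<\omega_1\le\dots\le\omega_m$. There is an entrywise positive matrix $X$ of rank three such that*
$$\liminf_{\kappa\to\infty}\mathcal R(\kappa X)\ge\sigma^2+\frac{\sigma^4\|\omega\|^2}{mn},\qquad\lim_{\kappa\to\infty}\frac{\mathbb E\|Y-\kappa X\|_F^2}{mn}=\sigma^2.$$

*(ii) Let $m\ge4$ and $n\ge m+1$. There is a matrix $X\in(0,1]^{m\times n}$ of rank at most seven such that, for all equal weights $\omega_i=\lambda>0$ and all $\kappa\ge n^C\sigma(1+\sigma\lambda)$,*
$$\mathcal R(\kappa X)\ge\Big(1-\frac1n\Big)\Big(\sigma^2+\frac{\sigma^4\lambda^2}{n}\Big).$$

*Proof.* (i) Take $X$ and its optimal signing $Z$ from Theorem 2.4. The singular values of $Z$ are positive and distinct. Near $Z$, the function $\Psi$ therefore has the continuous gradient $\sum_i\omega_iu_iv_i^T$, where $u_i,v_i$ are the singular vectors. For each $\theta$, Lemma 3.1 applies with a small $\eta$. Letting $\theta\to0$ proves the first assertion. The second follows from (12).

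(ii) Take $X$ and $Z$ from Theorem 2.6. At a matrix $M$ of rank $m$, we have $\nabla\Psi(M)=\lambda Q_M$ with $Q_M=(MM^T)^{-1/2}M$. We recall the standard perturbation bound for this polar factor (compare [13]). Since $Q_M$ and $Q_Z$ have orthonormal rows and $\langle M,Q_M-Q_Z\rangle\ge0$,
$$\frac{\delta_m(Z)}2\|Q_Z-Q_M\|_F^2\le\frac12\big\|(ZZ^T)^{1/4}(Q_Z-Q_M)\big\|_F^2=\langle Z,Q_Z-Q_M\rangle\le\langle Z-M,Q_Z-Q_M\rangle.$$
Thus $\|Q_Z-Q_M\|_F\le2\|Z-M\|_F/\delta_m(Z)$. Lemma 3.1 therefore applies with $\theta=1/(4n)$ and with $\eta$ a fixed negative power of $n$, independent of $\lambda$. The claim follows because $v^2=mn+m\lambda^2$. □

### 3.2 Upper bounds

We follow the usual analysis of nuclear norm estimators through empirical processes [3, 12]. The unknown signs are handled by counting sign patterns of low rank matrices, as in [16]. We use three published facts.

- If $h$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\log\mathbb Ee^{s(h-\mathbb Eh)}\le s^2L^2/2$ for all real $s$ [1, Theorem 5.5].
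- If a centered process $G$ on $\mathcal T\subset\mathbb R^{m\times n}$ has increments of subgaussian norm at most $C\|Z-Z'\|_F$, then $\mathbb E\sup_{\mathcal T}G\le C\,\mathbb E\sup_{Z\in\mathcal T}\langle\xi,Z\rangle$ [17, Corollary 8.6.3]. Since $\mathbb E\|\xi\|\le2\sqrt n$, this is at most $C\sqrt n$ times the nuclear norm diameter of $\mathcal T$.
- A family of $M$ quadratic polynomials in $p$ real variables has at most $(C(1+M/p))^p$ sign patterns in $\{-,0,+\}^M$ [15, 18].

Fix $X\ge0$ and put
$$\Delta(Z)=\big\||Z|-X\big\|_F,\qquad D(Z)=\mathbb E[f(Z)-f(X)],\qquad G(Z)=D(Z)-f(Z)+f(X).$$

**Lemma 3.3.** *For $\sigma=1$, we have $D(Z)\ge c\,\Delta(Z)^4/(mn+\Delta(Z)^2)$.*

*Proof.* The Rician density is $p_x(y)=ye^{-(x^2+y^2)/2}B_0(xy)$, so $D(Z)=\sum_{i,j}\mathrm{KL}(p_{X_{ij}}\,\|\,p_{|Z_{ij}|})$. Let $\mu(x)=\mathbb E|x+\zeta_{11}|$. The variational formula for relative entropy and Gaussian concentration give
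$$\mathrm{KL}(p_x\,\|\,p_z)\ge\sup_s\big\{s(\mu(x)-\mu(z))-s^2/2\big\}=\tfrac12(\mu(x)-\mu(z))^2.$$
The function $\mu$ is smooth, even and convex, with $\mu''(0)=\mathbb E[|\zeta_{11}|(\xi_{11}^2-1)]=\sqrt{\pi/8}$. For $x,z\ge0$ and $d=|x-z|$, it follows that
$$|\mu(x)-\mu(z)|\ge\mu(d)-\mu(0)\ge c\min\{d,d^2\}.$$
Hence $\mathrm{KL}(p_x\,\|\,p_z)\ge cd^4/(1+d^2)$. Sum over the entries and apply Jensen's inequality to the convex function $s^2/(1+s)$. □

**Lemma 3.4.** *Let $\sigma=1$ and $1\le r<m$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le C$ such that, for all $Z$ with $\Delta=\Delta(Z)\ge1$,*
$$G(Z)\le C\sqrt n\,\tau_r(Z)+C\Delta\big(\sqrt{rn\log m}+\Xi+\log\Delta\big).$$

*Proof.* By (11), the mixed derivative $\partial_z\partial_y\log B_0(zy)=\rho(zy)+zy\rho'(zy)$ is bounded for $z,y\ge0$. So $G(Z)-G(Z')$ is a centered Lipschitz function of $\zeta$, with constant $C\||Z|-|Z'|\|_F$. In particular, $G$ has subgaussian increments. Since $G(X)=0$, each $G(Z)$ is $C\Delta(Z)$-Lipschitz in $\zeta$.

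For integers $k,j\ge1$, put $a=2^k$ and
$$\mathcal T_{kj}=\{Z:\Delta(Z)\le a,\ \tau_r(Z)\le ja\}.$$
Write each $Z\in\mathcal T_{kj}$ as $Z_0+Z_1$, where $Z_0$ is a best approximation of rank at most $2r$. Then $\|Z_1\|_*\le ja$ and $\|Z_1\|\le ja/r$, so $\|Z_1\|_F\le ja/\sqrt r$.

Partition $\mathcal T_{kj}$ by the sign pattern $S$ of $Z_0$, giving zeros the sign $+1$. The entries of $Z_0$ are quadratic polynomials in $2r(m+n)$ variables, so there are at most $\exp(Crn\log m)$ classes. Within a class,
$$\|Z_0-S\circ X\|_F=\big\||Z_0|-X\big\|_F\le a+ja/\sqrt r.$$
Two matrices $Z_0$ differ by a matrix of rank at most $4r$. Hence each class has nuclear norm diameter at most $6(\sqrt r+j)a$. The supremum of $G$ over a class therefore has mean at most $C\sqrt n(\sqrt r+j)a$, and it is $Ca$-Lipschitz in $\zeta$. Taking the maximum over the classes, we find that $M_{kj}=\sup_{\mathcal T_{kj}}G$ satisfies
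$$\mathbb EM_{kj}\le C2^k\big(\sqrt{rn\log m}+j\sqrt n\big).$$

Define $\Xi=\sup_{k,j}\big(2^{-k}(M_{kj}-\mathbb EM_{kj})-k-j\big)_+$. Gaussian concentration gives
$$\mathbb P(\Xi>u)\le\sum_{k,j}e^{-c(u+k+j)^2}\le Ce^{-cu^2}.$$
Given $Z$, choose $k$ with $2^{k-1}\le\Delta<2^k$ and $j=\lfloor\tau_r(Z)/2^k\rfloor+1$. Then $G(Z)\le\mathbb EM_{kj}+2^k(\Xi+k+j)$, which proves the claim. □

**Theorem 3.5.** *There is an absolute constant $C_0$ with the following property. Let $1\le r<m\le n$, let $0\le\omega_1\le\dots\le\omega_m$ with $\omega_{r+1}\ge C_0\sqrt n/\sigma$, and let $X\ge0$ have rank at most $r$. Put*
$$\alpha=\frac rm\Big(\log m+\frac{\sigma^2\omega_r^2}{n}\Big),\qquad\gamma=\frac{\Psi(X)}{mn}.$$
*Then*
$$\mathcal R(X)\le C\sigma^2\big(\alpha^{1/3}+\alpha+\gamma^{1/2}+\gamma\big).$$
*The bound holds with $\gamma=0$ if $r=2$, or if the minimization in* (2) *is restricted to $Z\ge0$.*

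*Proof.* Let $\Delta=\Delta(\hat X)$, and set $\gamma=0$ in the two special cases. Then

$$\Psi(X)-\Psi(\hat X)\le mn\gamma+2\sqrt r\,\omega_r\Delta-\tfrac12\omega_{r+1}\tau_r(\hat X).\tag{13}$$

This is immediate in the general case. It follows from Theorem 2.1 when $r=2$, and from (3) when $\hat X\ge0$.

Minimality gives $D(\hat X)\le G(\hat X)+\Psi(X)-\Psi(\hat X)$. For $C_0$ large enough, the last term of (13) absorbs the term $C\sqrt n\,\tau_r$ in Lemma 3.4. Put $s=\Delta^2/(mn)$ and $\alpha'=\alpha+\Xi^2/(mn)$, and note that $\log\Delta\le\log n+2s^{1/4}$. If $\Delta\ge1$, Lemmas 3.3 and 3.4 yield
$$\frac{s^2}{1+s}\le C\Big(\gamma+\sqrt{\alpha's}+\frac{s^{3/4}}{\sqrt{mn}}\Big).$$
Since $1/(mn)\le C\alpha$, this gives $s\le C(\gamma^{1/2}+\alpha'^{1/3})$ when $s\le1$, and $s\le C(\gamma+\alpha')$ when $s>1$. If $\Delta<1$, then $s\le C\alpha$ directly. Take expectations, using $\mathbb E\alpha'\le C\alpha$ and Jensen's inequality. □

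Theorems 3.2 and 3.5 together locate the threshold.

**Corollary 3.6.** *Let $m\ge4$ and $n\ge m+3$. Suppose that the weights are positive and nondecreasing, with $C_0\sqrt n\le\sigma\omega_3\le C_1\sqrt n$. Then*
$$\sup_{X\ge0,\ \operatorname{rank}X\le2}\mathcal R(X)\le C_2\sigma^2\Big(\frac{\log m}m\Big)^{1/3},\qquad\sup_{X\ge0,\ \operatorname{rank}X\le3}\mathcal R(X)>\sigma^2,$$
*where $C_2$ depends only on $C_1$. Under the constraint $Z\ge0$, the first bound also holds at rank three.*

**Remark 3.7.** Suppose that $\sigma\omega_r\le C_1\sqrt n$ in Theorem 3.5. Then $\gamma\le C_1\sqrt{r/m}\,\max X_{ij}/\sigma$. At fixed rank, an error of order $\sigma^2$ therefore requires amplitude at least of order $\sigma\sqrt m$, so some polynomial growth in Theorem 3.2(ii) is necessary. Also, $\gamma=0$ if $\omega_1=\dots=\omega_r=0$. Hence the positivity assumption in Theorem 3.2(i) cannot simply be removed.

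## 4 Conclusion

In this paper, we have studied the global minimizers of the Rician MAP model with a fixed weighted nuclear norm. With suitable weights, they denoise all nonnegative matrices of rank at most two. At rank three and for $n\ge m+3$, every positive nondecreasing weight vector admits a signal on which the penalty selects a signing of full rank and the error exceeds that of the data. Under the conditions of Theorem 3.5, either a nonnegativity constraint or zero leading weights removes this failure. We have not determined whether polynomial amplitude suffices at rank three, whether the exponent $1/3$ is sharp, or what happens when the weights are estimated from the data.

## References

[1] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[2] L. Chen and T. Zeng, A convex variational model for restoring blurred images with large Rician noise, J. Math. Imaging Vis., 53 (2015) 92-111.

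[3] M. A. Davenport, Y. Plan, E. van den Berg and M. Wootters, 1-bit matrix completion, Inf. Inference, 3 (2014) 189-223.

[4] D. Donoho and M. Gavish, Minimax risk of matrix denoising by singular value thresholding, Ann. Statist., 42 (2014) 2413-2440.

[5] Digital Library of Mathematical Functions, NIST, https://dlmf.nist.gov.

[6] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, Math. Program., 153 (2015) 133-177.

[7] H. Ge and Z. Xu, On the performance of amplitude-based models for low-rank matrix recovery, arXiv:2509.24699, 2025.

[8] P. Getreuer, M. Tong and L. A. Vese, A variational model for the restoration of MR images corrupted by blur and Rician noise, Advances in Visual Computing, (2011) 686-698.

[9] N. Gillis, S. Saha, S. Sicilia and A. Vandaele, On the complexity of low-rank matrix signing and entrywise power matrix factorization, arXiv:2607.04875, 2026.

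[10] A. P. Goucha and J. Gouveia, The phaseless rank of a matrix, arXiv:1909.02417, 2019.

[11] S. Gu, L. Zhang, W. Zuo and X. Feng, Weighted nuclear norm minimization with application to image denoising, CVPR, (2014) 2862-2869.

[12] V. Koltchinskii, K. Lounici and A. B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, Ann. Statist., 39 (2011) 2302-2329.

[13] R.-C. Li, New perturbation bounds for the unitary polar factor, SIAM J. Matrix Anal. Appl., 16 (1995) 327-332.

[14] J. Lu, J. Tian, Q. Jiang, X. Liu, Z. Hu and Y. Zou, Rician noise removal via weighted nuclear norm penalization, Appl. Comput. Harmon. Anal., 53 (2021) 180-198.

[15] R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I, 316 (1993) 573-577.

[16] N. Srebro, N. Alon and T. Jaakkola, Generalization error bounds for collaborative prediction with low-rank matrices, Advances in Neural Information Processing Systems, 17 (2004).

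[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc., 133 (1968) 167-178.
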